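\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Chen's Concentration Inequality\\ without the Berry--Esseen Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen used the Berry--Esseen theorem to improve the Chernoff bound by a factor
tending to one half. We give a short proof from first principles that involves
no normal approximation. It yields an explicit constant smaller than every
admissible Berry--Esseen constant, together with a better dependence on the
kurtosis.
\end{abstract}

\tableofcontents

\section{Introduction}

A standard way to bound the tail of a sample mean is to tilt the distribution
until the threshold becomes the mean. The tail probability is then at most the
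Chernoff bound \cite{Chernoff} times the probability that the tilted sample mean
reaches its expectation. For large samples the latter probability is close to
$\frac12$, and the problem is to say by how much it can exceed $\frac12$.

The usual answer comes from normal approximation, a device going back to
Cram\'er and to Bahadur and Ranga Rao \cite{BR}. Chen \cite[Theorem 2]{Chen14}
applied the Berry--Esseen theorem and bounded the excess by
$C_{BE}\,\kappa^{3/4}/\sqrt n$, where $n$ is the sample size, $\kappa$ is the
tilted kurtosis and $C_{BE}$ is the Berry--Esseen constant. Binomial versions
appear in \cite{Telgarsky,Chen13}. We regard this as the main theorem of
\cite{Chen14}: Theorem 1 there is a one-line principle recalled from
\cite{Chen13}, and the later theorems concern particular distributions.

Chen's deduction is brief because the Berry--Esseen theorem contains all of the
difficulty. Vershynin \cite{Vershynin} gives two streamlined proofs of that
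theorem. One uses Esseen's smoothing inequality and compares the characteristic
function of the sum with a Gaussian one in two ranges of frequency. The other,
following Bolthausen, uses Stein's equation and induction on $n$. Neither
specifies the constant. The best value we know, $0.4690$ \cite{Shevtsova}, rests
on much finer estimates and on machine computation. The conjectured value
$0.4097\ldots$ has been established for $n\ge2\lceil\exp(10^{17})\rceil$
\cite{HC}.

In this paper we remove the Berry--Esseen theorem from the argument. We bound the
excess directly by the integral of an $n$th power, and one elementary inequality,
which does not involve $n$, finishes the proof. There is no distance between
distribution functions to estimate, no smoothing to undo, and no induction or
numerical work. It is in this sense, with the proof of the Berry--Esseen theorem
counted as part of the earlier argument, that ours is simpler.

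Two ingredients are borrowed, and both are proved below. The majorant in
Lemma~\ref{lem:M} is Beurling's, and it is equivalent to Prawitz's inequality
\cite{Prawitz72}; see \cite{Vaaler} and \cite[Section 2]{Pinelis}.
Lemma~\ref{lem:chi} uses the familiar devices of symmetrization and square
biasing; see \cite{Prawitz73,Square} for related moment bounds on characteristic
functions. Our contribution is the way these are combined.

Section 2 performs the change of measure. Section 3 states the inequalities, and
Section 4 concludes. The proofs are in the Appendix.

We write $\I_E$ for the indicator of $E$, and $\overline X_n$ for the average of
$X_1,\dots,X_n$. The kurtosis of a nonconstant random variable $Y$ with mean zero
is $\E[Y^4]/(\E[Y^2])^2$, which is at least $1$.

\section{Likelihood Ratio Method}

This section reduces the tail bound to a bound at the mean, as in \cite{Chen14}.

\subsection{General Principle}

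Suppose that the density of $\Pr$ is at most $\Lambda(\vartheta)$ times that of
another probability measure $\mathbb P_\vartheta$ on an event $E$. Integration
over $E$ gives $\Pr\{E\}\le\Lambda(\vartheta)\,\mathbb P_\vartheta\{E\}$. Taking
the infimum over $\vartheta$ gives Theorem 1 of \cite{Chen13,Chen14}.

\subsection{Exponential Weight Function}\label{sec:tilt}

Let $X_1,\dots,X_n$ be independent copies of a nonconstant random variable $X$
with moment generating function $\phi$. Let $\tau\ge0$ be such that
$\phi^{(j)}(\tau)=\E[X^je^{\tau X}]$ is finite for $0\le j\le4$, and let
$z=\phi'(\tau)/\phi(\tau)$. These conditions are implicit in \cite{Chen14}. In
particular, the proof there takes $\tau\ge0$, and without this restriction the
theorem fails for normal $X$ as $z\to-\infty$.

Under $\mathbb P_\tau$, let the $X_i$ be independent with law
$e^{\tau x}\Pr\{X\in dx\}/\phi(\tau)$, which has mean $z$. The likelihood ratio
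of $\Pr$ to $\mathbb P_\tau$ is $[e^{-\tau\overline X_n}\phi(\tau)]^n$. Since
$\tau\ge0$,
\begin{equation}\label{tilt}
\Pr\{\overline X_n\ge z\}\le
\big[e^{-z\tau}\phi(\tau)\big]^n\;\mathbb P_\tau\{\overline X_n\ge z\}.
\end{equation}
With $m_j=\phi^{(j)}(\tau)/\phi(\tau)$, the tilted law has variance $m_2-z^2$ and
fourth central moment $m_4-4zm_3+3m_2^2-3(m_2-z^2)^2$. Its kurtosis is therefore
\begin{equation}\label{kappa}
\kappa=\frac{\phi(\tau)[\phi''''(\tau)-4z\phi'''(\tau)]+3[\phi''(\tau)]^2}
{[\phi''(\tau)-z^2\phi(\tau)]^2}-3 .
\end{equation}

\section{Concentration Inequalities for Sample Means}

Both results of this section involve the constant
\[
C_0=\sqrt{\frac{21}{40\pi}}=0.4087\ldots
\]

\subsection{Probability of Reaching the Mean}

The last factor in (\ref{tilt}) is controlled by the following result.

\begin{theorem}\label{thm:mean}
Let $Y_1,\dots,Y_n$ be independent copies of a nonconstant random variable $Y$
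with mean zero and finite kurtosis $\kappa$. For every $n\ge1$,
\[
\Pr\{Y_1+\dots+Y_n\ge0\}\le\frac12+C_0\sqrt{\frac{3\kappa-1}{2n}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:mean}. For symmetric signs and even $n$, the
excess over $\frac12$ is $\binom n{n/2}2^{-n-1}\sim1/\sqrt{2\pi n}$. Hence $C_0$
cannot be lowered below $1/\sqrt{2\pi}=0.3989\ldots$

\subsection{Refined Chernoff Bound}

Let $C_{BE}$ be any constant, possibly the least one, for which the Berry--Esseen
inequality holds for all i.i.d.\ sums.

\begin{theorem}\label{thm:chen}
In the setting of Section \ref{sec:tilt}, with $\kappa$ given by (\ref{kappa}),
\[
\Pr\{\overline X_n\ge z\}\le
\Big(\frac12+\Delta_0\Big)\big[e^{-z\tau}\phi(\tau)\big]^n,
\qquad
\Delta_0=\min\Big\{\frac12,\;C_0\sqrt{\frac{3\kappa-1}{2n}}\Big\}.
\]
Moreover,
$\Delta_0\le\Delta:=\min\big\{\frac12,\;C_{BE}\,\kappa^{3/4}/\sqrt n\big\}$.
\end{theorem}

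The proof is in Appendix \ref{app:chen}. With $\Delta$ in place of $\Delta_0$,
the inequality is exactly \cite[Theorem 2]{Chen14}.

\section{Conclusion}

Chen's refinement of the Chernoff bound needs only a one-sided estimate at a
single point, and this estimate can be obtained without approximating the
distribution of the sum. The direct argument treats all sample sizes at once. It
also lowers the constant and reduces the order of the dependence on the kurtosis
from $\kappa^{3/4}$ to $\kappa^{1/2}$.

\appendix

\section{Proofs of the Inequalities}

\subsection{Proof of Theorem \ref{thm:mean}}\label{app:mean}

Rescale $Y$ so that $\E[Y^2]=a:=4/(\kappa+3)$. Put $\delta=\sqrt{1-a}\in[0,1)$
and $b=\frac{21}{40}(3\kappa-1)$. Then
\[
a(\kappa-1)=4\delta^2,\qquad ab=\tfrac{21}{20}(1+5\delta^2),
\]
and the bound to be proved is $\frac12+\sqrt{b/(2\pi n)}$. For $0<\theta<\pi$ we
abbreviate
\[
s=\sin\theta,\quad c=\cos\theta,\quad p=1-c,\quad k=1-\frac\theta\pi,\quad
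\rho=\sqrt{1-as^2}=\sqrt{c^2+\delta^2s^2}.
\]

\begin{lemma}[Beurling, Prawitz]\label{lem:M}
For all real $x$,
\[
\I_{\{x\ge0\}}\le M(x):=\frac12+\frac1\pi\int_0^\pi
\Big[k\cos x\theta+\Big(k\cot\theta+\frac1\pi\Big)\sin x\theta\Big]d\theta .
\]
\end{lemma}

\begin{proof}
The function $k\cot\theta-1/\theta$ is bounded on $(0,\pi)$. Hence $M$ is
continuous, and the Riemann--Lebesgue lemma and Dirichlet's integral give
$M(-\infty)=0$ and $M(+\infty)=1$. By continuity we may assume that $x$ is not an
integer. The integrand equals $k\sin((x+1)\theta)/s+\sin(x\theta)/\pi$, so
\begin{align*}
M(x)-M(x-2)&=\frac2\pi\int_0^\pi k\cos x\theta\,d\theta
+\frac{1-\cos\pi x}{\pi^2}\Big(\frac1x-\frac1{x-2}\Big)\\
&=\frac{1-\cos\pi x}{\pi^2}\Big(\frac2{x^2}+\frac1x-\frac1{x-2}\Big)
=\frac{4(1-\cos\pi x)}{\pi^2x^2(2-x)} .
\end{align*}
Thus $M(x)\ge M(x+2)\ge\cdots\to1$ if $x>0$, and
$M(x)\ge M(x-2)\ge\cdots\to0$ if $x<0$.
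\end{proof}

The scaling of $Y$ was chosen so that the first bound in the next lemma is
invariant under $\theta\mapsto\pi-\theta$.

\begin{lemma}\label{lem:chi}
Let $\chi(\theta)=\E[e^{i\theta Y}]$. For $0<\theta<\pi$, we have
$|\chi(\theta)|\le\rho$ and $|\im\chi(\theta)|\le a\delta\theta^3/3$.
\end{lemma}

\begin{proof}
The function $\psi(x)=\prod_{j\ge1}\big(\max\{0,1-x/(j\pi)^2\}\big)^2$ is convex
on $[0,\infty)$, since its factors are nonnegative, nonincreasing and convex. By
Euler's product, $u^2\psi(u^2)$ equals $\sin^2u$ for $|u|\le\pi$ and vanishes
otherwise. The variable $D=(Y-Y')/2$, where $Y'$ is an independent copy of $Y$,
satisfies $\E[D^2]=a/2$ and $\E[D^4]=a^2(\kappa+3)/8=a/2$. So $D^2$ has mean $1$
under the probability measure with density $2D^2/a$, and Jensen's inequality gives
\[
1-|\chi(\theta)|^2=2\,\E[\sin^2\theta D]
\ge2\theta^2\,\E[D^2\psi(\theta^2D^2)]\ge a\theta^2\psi(\theta^2)=as^2 .
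\]
Next, since $\E[Y]=0$,
\[
\im\chi(\theta)=\int_0^\theta\E\big[Y\big(\cos(uY)-\cos(u\sqrt a)\big)\big]\,du .
\]
The bound $|\cos x-\cos y|\le\frac12|x^2-y^2|$ and the Cauchy--Schwarz inequality
give
\[
|\im\chi(\theta)|\le\frac{\theta^3}6\,\E\big[|Y|\,|Y^2-a|\big]
\le\frac{\theta^3}6\sqrt{a\cdot a^2(\kappa-1)}=\frac{a\delta\theta^3}3 .\qedhere
\]
\end{proof}

For $0<\theta<\pi/2$, define
\[
\eta=\frac{4a\delta\,pc}{3(1+c)},\qquad t=\sqrt{\frac{2p}{1-p/3}} .
\]
The term $\eta$ will account for $\im\chi$, and $t$ will be the variable of
integration.

\begin{lemma}\label{lem:gauss}
For $0<\theta<\pi/2$, we have $\rho+\eta\le e^{-t^2/(2b)}$.
\end{lemma}

\begin{proof}
Let $B=\min\{b,\frac23b+\frac12\}$. Since $\delta\le\frac1{20}+5\delta^2$ and
$\delta\le\frac1{12}+3\delta^2$,
\[
aB=\min\big\{\tfrac{21}{20}(1+5\delta^2),\;\tfrac65+3\delta^2\big\}
\ge\max\{1+\delta,\;1+3\delta^2\}.
\]
We first show that $1-\rho-\eta\ge p/B$. Put $\ell=c+\delta p$. Then
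$\ell^2-\rho^2=2\delta(1-\delta)pc$, so $\rho\le\ell$.

If $\delta\le\frac12$, then $a\le\frac32(1-\delta)$ and
$\ell+\rho\le2\ell\le1+c$. Hence $\eta\le(\ell^2-\rho^2)/(1+c)\le\ell-\rho$, and
$1-\rho-\eta\ge1-\ell=ap/(1+\delta)\ge p/B$.

If $\delta>\frac12$, put $y=(1+\ell)/(1+c)$. Then
$1-\rho=ap(1+c)/(1+\rho)\ge ap/y$ and $\eta=\frac23ap(1+\delta-y)$. Since
$\frac1y+\frac23y\ge2\sqrt{2/3}>\frac85$,
\[
1-\rho-\eta\ge ap\,\frac{14-10\delta}{15}\ge\frac{ap}{1+3\delta^2}\ge\frac pB .
\]
The middle step holds because $(14-10\delta)(1+3\delta^2)$ is concave on
$[\frac12,1]$ and exceeds $15$ at both endpoints.

Finally, $B=cB+pB\le cb+p(\frac23b+\frac12)=b(1-\frac p3)+\frac p2$. Comparison
of power series shows that $-\ln(1-x)\ge x/(1-x/2)$ for $0\le x<1$. Therefore
\[
\rho+\eta\le1-\frac pB\le\exp\Big(-\frac p{B-p/2}\Big)
\le\exp\Big(-\frac p{b(1-p/3)}\Big)=e^{-t^2/(2b)} .\qedhere
\]
\end{proof}

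We can now prove the theorem. Let $S=Y_1+\dots+Y_n$, whose characteristic
function is $F=\chi^n$. Put $x=S$ in Lemma \ref{lem:M} and take expectations.
Fubini's theorem applies because the integrand is $O(1+|x|)$ uniformly in
$\theta$. Folding the integral at $\pi/2$ gives
\begin{equation}\label{fold}
\Pr\{S\ge0\}\le\frac12+\frac1\pi\int_0^{\pi/2}
\big[R+\cot\theta\,\im F(\theta)\big]\,d\theta ,
\end{equation}
where, with $w=(1-\theta\cot\theta)/\pi$,
\[
R=k\re F(\theta)+w\im F(\theta)+(1-k)\re F(\pi-\theta)+w\im F(\pi-\theta).
\]

We bound both terms in (\ref{fold}) in terms of $t'=dt/d\theta$. Differentiating
$t^2$ gives $tt'=s/(1-p/3)^2$. Since $s^2=p(1+c)=p(2-p)$, it follows that
\begin{equation}\label{t}
t^3=\frac{4p^2}s\,t',\qquad (t')^2=\frac{1-p/2}{(1-p/3)^3}\ge1+\frac p2 .
\end{equation}
For the inequality, note that $(1-\frac p3)^3\le1-p+\frac{p^2}3$ and
$(1+\frac p2)(1-p+\frac{p^2}3)=1-\frac p2-\frac{p^2c}6$. In particular $t'\ge1$,
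so $t\ge\theta$.

By Lemma \ref{lem:chi}, both $|F(\theta)|$ and $|F(\pi-\theta)|$ are at most
$\rho^n$. Apply the Cauchy--Schwarz inequality, first to each pair of terms of
$R$ and then with weights $k$ and $1-k$:
\[
R\le\rho^n\Big(\sqrt{k^2+w^2}+\sqrt{(1-k)^2+w^2}\Big)
\le\rho^n\sqrt{1+\frac{w^2}{k(1-k)}} .
\]
On $(0,\pi/2)$ we have $0\le1-\theta\cot\theta\le p\le2\theta/\pi$, so
\[
\frac{w^2}{k(1-k)}=\frac{(1-\theta\cot\theta)^2}{\theta(\pi-\theta)}
\le\frac{4p}{\pi^2}\le\frac p2 .
\]
Hence $R\le\rho^nt'$ by (\ref{t}).

For the other term, $|\sin n\alpha|\le n|\sin\alpha|$ gives
$|\im F|\le n|\chi|^{n-1}|\im\chi|$. By Lemma \ref{lem:chi} and (\ref{t}),
\[
\cot\theta\,\im F(\theta)\le n\rho^{n-1}\,\frac{a\delta t^3}3\cdot\frac cs
=n\rho^{n-1}\eta\,t' .
\]
The integrand in (\ref{fold}) is thus at most
$(\rho^n+n\rho^{n-1}\eta)\,t'\le(\rho+\eta)^n\,t'$. By Lemma \ref{lem:gauss},
\[
\Pr\{S\ge0\}\le\frac12+\frac1\pi\int_0^\infty e^{-nt^2/(2b)}\,dt
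=\frac12+\sqrt{\frac b{2\pi n}},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:chen}}\label{app:chen}

Theorem \ref{thm:mean}, applied to $Y_i=X_i-z$ under $\mathbb P_\tau$, and the
trivial bound $1$ give $\mathbb P_\tau\{\overline X_n\ge z\}\le\frac12+\Delta_0$.
The first assertion now follows from (\ref{tilt}).

It remains to compare $\Delta_0$ with $\Delta$. By convexity,
$(3\kappa-1)/2\le\kappa^{3/2}$. Esseen's two-point example \cite{Esseen} shows
that every admissible constant satisfies $C_{BE}\ge(3+\sqrt{10})/(6\sqrt{2\pi})$.
This lower bound is the only fact about $C_{BE}$ that we use. It gives
\[
C_{BE}^2\ge\frac{19+6\sqrt{10}}{72\pi}>\frac{37.8}{72\pi}=C_0^2 ,
\]
and so $\Delta_0\le\Delta$. \qed

\begin{thebibliography}{99}

\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample
mean,'' {\it Ann. Math. Statist.}, vol. 31, pp. 1015--1027, 1960.

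\bibitem{Chen13} X. Chen, ``A likelihood ratio approach for probabilistic
inequalities,'' arXiv:1308.4123, 2013.

\bibitem{Chen14} X. Chen, ``Concentration inequalities from likelihood ratio
method,'' arXiv:1409.6276, 2014.

\bibitem{Chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of
a hypothesis based on the sum of observations,'' {\it Ann. Math. Statist.},
vol. 23, pp. 493--507, 1952.

\bibitem{Esseen} C.-G. Esseen, ``A moment inequality with an application to the
central limit theorem,'' {\it Skand. Aktuarietidskr.}, vol. 39, pp. 160--170, 1956.

\bibitem{HC} H. He and G. Cheng, ``The Berry--Esseen constant conjecture is
eventually true,'' arXiv:2609.06358, 2026.

\bibitem{Pinelis} I. Pinelis, ``On the nonuniform Berry--Esseen bound,''
arXiv:1301.2828, 2013.

\bibitem{Prawitz72} H. Prawitz, ``Limits for a distribution, if the
characteristic function is given in a finite domain,''
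{\it Skand. Aktuarietidskr.}, pp. 138--154, 1972.

\bibitem{Prawitz73} H. Prawitz, ``Ungleichungen f\"ur den absoluten Betrag einer
charakteristischen Funktion,'' {\it Skand. Aktuarietidskr.}, pp. 11--16, 1973.

\bibitem{Square} I. Shevtsova, ``A square bias transformation: properties and
applications,'' arXiv:1212.6775, 2012.

\bibitem{Shevtsova} I. Shevtsova, ``On the absolute constants in the
Berry--Esseen inequality and its structural and nonuniform improvements,''
{\it Inform. Primen.}, vol. 7, no. 1, pp. 124--125, 2013.

\bibitem{Telgarsky} M. Telgarsky, ``Central binomial tail bounds,''
arXiv:0911.2077, 2009.

\bibitem{Vaaler} J. D. Vaaler, ``Some extremal functions in Fourier analysis,''
{\it Bull. Amer. Math. Soc.}, vol. 12, pp. 183--216, 1985.

\bibitem{Vershynin} R. Vershynin, ``Two friendly proofs of the Berry--Esseen
theorem,'' arXiv:2602.06234, 2026.

\end{thebibliography}

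\end{document}
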